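\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\X}{{\bf X}}
\newcommand{\mZ}{{\mathcal Z}}
\newcommand{\mG}{{\mathcal G}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\mN}{{\mathcal N}}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bbeta}{\bm\beta}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When Does a Predictor Object Have a\\ Central $\sigma$-Field Given a Covariate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

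\begin{document}
\maketitle

\begin{abstract}
Multimodal sufficient dimension reduction targets the smallest sub $\sigma$-field of a random object $\mZ$ that, together with a covariate $\X$, retains all information about a response $Y$. We determine which dependence between $\X$ and $\mZ$ allows this target to exist. It exists for every response if and only if almost every conditional law of $\mZ$ given $\X$ is a point mass or is equivalent to the marginal law. For nonatomic $\mZ$, replacing equivalence by absolute continuity gives the exact condition under which every sufficient $\sigma$-field contains a minimal one. At the other extreme, the joint law is singular to the product of its marginals if and only if $\mZ$ can be recoded continuously as an infinite sequence of independent uniform variables, any one of which recovers all of $\mZ$ when combined with $\X$. The target then exists only when $\mZ$ is redundant. We also give a modified target that exists under domination alone.
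\end{abstract}

\noindent{\it Keywords:} multimodal data; nonlinear sufficient dimension reduction; partial dimension reduction; conditional sufficiency; exchange of intersection and supremum

%==============================================================
\section{Introduction}\label{sec:intro}
%==============================================================
In multimodal studies, the scalar covariates often constrain the object recorded alongside them. A regional brain volume is computed from an image, and a laboratory value may confine a monitoring curve to a limited range. A summary of the object can then leave out whatever the covariates will restore. There may be many incompatible ways of doing so.

Let $\X\in\R^p$ be a covariate, $\mZ$ a random object in a metric space, and $Y$ a scalar response. Building on partial and sequential reduction \citep{chiaromonte2002,yin2015}, \citet{soale2026} first reduces $\mZ$ to the smallest $\mG\subseteq\sigma(\mZ)$ with $Y\indep\mZ\mid(\X,\mG)$, and then reduces $\X$ linearly given $\mG$. That framework allows arbitrary dependence between the predictors, and its Assumption~1 postulates both a domination condition and the existence of this central $\sigma$-field. We ask which joint laws of $(\X,\mZ)$ guarantee existence.

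Without $\X$ there is no obstacle. \citet{lee2013} prove existence under domination, and \citet{zeng2026} obtain the central $\sigma$-field directly from the conditional law of the response. With $\X$, the notion corresponds to the minimal conditional sufficient statistic of \citet{xu2012}, who give a likelihood-ratio criterion for verifying a candidate. On finite alphabets, sufficient summaries are colorings of a graph \citep{witsenhausen1976,orlitsky2001}, and their nonuniqueness is familiar.

In general spaces the issue is whether joining with $\sigma(\X)$ commutes with intersections of $\sigma$-fields. It does under independence \citep[see][]{vidmar2019}, and hence under a positive joint density, as with the intersection property of conditional independence \citep{dawid1980,sanmartin2005}. For decreasing sequences the exchange is a well-known source of errors \citep{vanhandel2012}. A criterion for one given sequence is due to \citet{weizsacker1983}, and \citet{crimaldi2007} show that the exchange is valid for all choices of $\sigma$-fields exactly on purely atomic spaces. Our question fixes the law of $(\X,\mZ)$ and varies only the sub $\sigma$-fields of $\sigma(\mZ)$. We know of no earlier characterization in this setting.

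We obtain four results. 1) We characterize the laws under which the central $\sigma$-field exists for every response. 2) We characterize those under which every sufficient $\sigma$-field contains a minimal one. 3) We show that singular laws are exactly those admitting infinitely many independent, continuous, lossless summaries of $\mZ$. 4) We give a modified target that exists under domination, and identify the Euclidean subspace that the two-stage method of \citet{soale2026} targets. The sufficiency halves of 1) and 2) rest mainly on the classical change of measure to independence. The main contributions are their converses and result 3).

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:existence} states the three characterizations. Section~\ref{sec:joint} treats the joint reduction, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

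%==============================================================
\section{The conditional reduction framework}\label{sec:model}
%==============================================================
\subsection{Setup}
Let $\mZ$ take values in a complete separable metric space $\Omega_Z$. Write $\mu$, $\nu$ and $\pi$ for the laws of $\X$, $\mZ$ and $(\X,\mZ)$, and $\nu_x$ for the law of $\mZ$ given $\X=x$. The symbols $\ll$, $\sim$ and $\perp$ denote absolute continuity, equivalence and singularity of measures. Let $C=\{z:\nu(\{z\})=0\}$ be the nonatomic part of $\Omega_Z$. The Lebesgue decomposition of $\pi$ is
\begin{equation}\label{eq:leb}
\pi=f\cdot(\mu\otimes\nu)+\pi|_N,\qquad(\mu\otimes\nu)(N)=0 .
\end{equation}
For an atom $a$ of $\nu$, the restriction of $\pi$ to $\R^p\times\{a\}$ is absolutely continuous, so we take $N\subseteq\R^p\times C$. We call $\mN=\{(\X,\mZ)\in N\}$ the \emph{singular event}. For $\mu$-almost every $x$, the Lebesgue decomposition of $\nu_x$ is $f(x,\cdot)\nu+\nu_x|_{N_x}$, where $N_x$ is the section of $N$.

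All $\sigma$-fields are understood modulo null sets. A \emph{summary} is a Borel function $T=T(\mZ)$ with values in a Polish space. By separability, every sub $\sigma$-field of $\sigma(\mZ)$ is generated by a real summary. A variable is \emph{determined by} $W$ if it almost surely equals a Borel function of $W$. A \emph{response} is any real variable $Y$ defined jointly with $(\X,\mZ)$, and we write $F_y(x,z)=P(Y\le y\mid\X=x,\mZ=z)$.

\subsection{Sufficient reduction}
\begin{definition}\label{def:G}
A $\sigma$-field $\mG\subseteq\sigma(\mZ)$, or a summary generating it, is \emph{sufficient} if $Y\indep\mZ\mid(\X,\mG)$. A sufficient $\sigma$-field is \emph{minimal} if no strictly smaller one is sufficient. It is \emph{central}, and written $\mG_Z$, if every sufficient $\sigma$-field contains it.
\end{definition}

\begin{definition}\label{def:S}
A subspace $\mS\subseteq\R^p$ with orthogonal projection $P_\mS$ is a \emph{dimension reduction subspace given $\mG$} if $Y\indep\X\mid(P_\mS\X,\mG)$. If one of these subspaces lies in all the others, it is the \emph{partial central subspace} $\mS^{(\mG)}_{Y|\X}$.
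\end{definition}

Apart from the separate notion of minimality, these are Definitions~1 and~2 of \citet{soale2026}.

%==============================================================
\section{Existence under arbitrary dependence}\label{sec:existence}
%==============================================================
\subsection{Central $\sigma$-fields and equivalence}
\begin{theorem}\label{thm:central}
For any law $\pi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mG_Z$ exists for every response.
\item[(ii)] $\mG_Z$ exists for every response $Y=\one_E(\X,\mZ)+\epsilon$, where $E$ is Borel and $\epsilon$ is standard normal and independent of $(\X,\mZ)$.
\item[(iii)] For all $\mG_1,\mG_2\subseteq\sigma(\mZ)$,
\[
\{\sigma(\X)\vee\mG_1\}\cap\{\sigma(\X)\vee\mG_2\}=\sigma(\X)\vee(\mG_1\cap\mG_2).
\]
\item[(iv)] For $\mu$-almost every $x$, either $\nu_x$ is a point mass or $\nu_x\sim\nu$.
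\end{enumerate}
In this case, with $D=\{x:\nu_x\text{ is not a point mass}\}$, $\mG_Z$ is generated by the variables
\begin{equation}\label{eq:generator}
\int_{L\cap D}F_y(x,\mZ)\,\mu(dx),\qquad L\subseteq\R^p\text{ Borel},\ y\in\mathbb Q .
\end{equation}
\end{theorem}

Thus each value of the covariate must either reveal the object completely or exclude nothing. Any intermediate restriction destroys the target for some regression with additive normal errors.

\subsection{Minimal $\sigma$-fields and absolute continuity}
When $\mG_Z$ does not exist, one may still hope to coarsen a given sufficient summary until nothing more can be removed.

\begin{theorem}\label{thm:minimal}
For any law $\pi$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every response, every sufficient $\sigma$-field contains a minimal one.
\item[(ii)] For every decreasing sequence $\mG_n\subseteq\sigma(\mZ)$,
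\[
\bigcap_n\{\sigma(\X)\vee\mG_n\}=\sigma(\X)\vee\bigcap_n\mG_n .
\]
\item[(iii)] For $\mu$-almost every $x$, either $\nu_x|_C$ is carried by one point or $\nu_x\ll\nu$.
\end{enumerate}
For nonatomic $\nu$, (iii) says that almost every $\nu_x$ is a point mass or satisfies $\nu_x\ll\nu$.
\end{theorem}

The domination condition in Assumption~1 of \citet{soale2026} implies $\pi\ll\mu\otimes\nu$. It therefore guarantees minimal sufficient $\sigma$-fields. By Theorem~\ref{thm:central}, it does not guarantee a central one.

\subsection{Independent lossless summaries and singularity}
Call $T$ \emph{lossless} if $\mZ$ is determined by $(\X,T)$. Equivalently, $T$ is sufficient for every response.

\begin{theorem}\label{thm:singular}
For any law $\pi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\pi\perp\mu\otimes\nu$.
\item[(ii)] There are continuous maps $U_1,U_2,\dots:\Omega_Z\to[0,1]$ such that the variables $U_i(\mZ)$ are independent and uniform, together generate $\sigma(\mZ)$, and are each lossless.
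\item[(iii)] There is an infinite sequence of independent, identically distributed, nonconstant lossless summaries.
\end{enumerate}
In this case, for any response, $\mG_Z$ exists if and only if $Y\indep\mZ\mid\X$.
\end{theorem}

\begin{remark}
(a) {\it Singular laws are common.} Condition (i) holds whenever one continuously distributed component of $\X$ is computed from $\mZ$. Two analysts can then reduce $\mZ$ without loss to continuous scalar scores that are independent of each other.

(b) {\it Continuity cannot be strengthened to smoothness.} If $\mZ$ is real and $U_1,U_2$ are locally Lipschitz, the range of $(U_1,U_2)$ has area zero, so they cannot be independent and uniform.

(c) {\it Idea of the construction.} The digit reflections of \citet{peano1890}, applied to blocks adapted to $\pi$, split $\mZ$ into independent variables $V_i$ on the circle. Each is confined by $\X$ to a null set. A typical small shift moves $V_i$ off that set, so the shift can be read from $(\X,V_i+\text{shift})$. We use the shift to carry the remaining coordinates. This step is in the spirit of coding with side information \citep{slepian1973}.
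\end{remark}

For Gaussian inverse regression, the usual setting of response envelopes, only the two extremes occur.

\begin{proposition}\label{prop:gauss}
Let $\mZ=\alpha+\bbeta\X+\varepsilon$ in a separable Hilbert space. Suppose $\X$ has a Lebesgue density, and $\varepsilon$ is centered Gaussian with covariance $\Sigma_\varepsilon$ and independent of $\X$. If $\ran\bbeta\subseteq\ran\Sigma_\varepsilon^{1/2}$, then $\mG_Z$ exists for every response. Otherwise it exists only for responses with $Y\indep\mZ\mid\X$.
\end{proposition}

%==============================================================
\section{Consequences for the joint reduction}\label{sec:joint}
%==============================================================
Under domination, the difficulty comes from merging objects that are compatible with different covariate values. It disappears if the summary is required to remember those values.

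\begin{definition}
A summary $T$, or the $\sigma$-field $\sigma(T)$, \emph{preserves support} if $P_{\X|T}\sim P_{\X|\mZ}$ almost surely.
\end{definition}

\begin{theorem}\label{thm:joint}
Let $Y$ be any response.

(a) If $\pi\ll\mu\otimes\nu$, there is a smallest sufficient $\sigma$-field $\mG^\dagger$ among those that preserve support. It is generated by the variables
\[
\int_L\one\{f(x,\mZ)>0\}\,F_y(x,\mZ)\,\mu(dx),\qquad L\subseteq\R^p\text{ Borel},\ y\in\mathbb Q .
\]

(b) For arbitrary $\pi$, if $\mG$ is sufficient and preserves support, then the dimension reduction subspaces given $\mG$ are exactly those given $\sigma(\mZ)$.

(c) Suppose $\pi\sim\mu\otimes\nu$ and $\mu$ is equivalent to Lebesgue measure on an open convex set. Then $\mG_Z=\mG^\dagger$, and $\mS^{(\mG_Z)}_{Y|\X}$ exists. Moreover, for $\mG\subseteq\sigma(\mZ)$,
\[
Y\indep(\X,\mZ)\mid(P_\mS\X,\mG)\quad\Longleftrightarrow\quad\mS\supseteq\mS^{(\mG_Z)}_{Y|\X}\ \text{ and }\ \mG\supseteq\mG_Z .
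\]
\end{theorem}

\begin{remark}
Under the assumptions of Theorem~2 in \citet{soale2026}, the envelope score $T$ satisfies $\mZ\indep(\X,Y)\mid T$, so it is sufficient and preserves support. By (b), the second-stage target is the partial central subspace given the whole object, whenever that subspace exists. This interpretation does not require $\mG_Z$ to exist. The simulation designs of that paper satisfy the hypotheses of (c).
\end{remark}

%==============================================================
\section{Examples}\label{sec:examples}
%==============================================================
Throughout, $\X$ is standard normal in $\R^p$ with $p\ge2$, $\epsilon$ is standard normal, and all noise variables are independent of each other and of $\X$.

{\it Example 1: Bounded noise.} Let $\mZ=X_2+\eta$ and $Y=X_1+\mZ+\epsilon$, as in Remark~1(b) of \citet{soale2026}. If $\eta$ is normal, \eqref{eq:generator} gives $\mG_Z=\sigma(\mZ)$. If $\eta$ is uniform on $(0,1)$, both $P_{\mZ|(\X,Y)}$ and $P_{Y|(\X,\mZ)}$ still have Lebesgue densities. However, $\mZ\bmod1$ and $\mZ\bmod\sqrt2$ are now lossless. A measurable function with periods $1$ and $\sqrt2$ is almost everywhere constant, and the trivial $\sigma$-field is not sufficient. Hence $\mG_Z$ does not exist, whereas $\mG^\dagger=\sigma(\mZ)$.

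{\it Example 2: Functional predictor.} Let $\mZ(t)=X_1t^a+B(t)$ on $[0,1]$, with $B$ a Brownian motion and $a>0$. The function $t^a$ lies in the Cameron--Martin space exactly when $a>1/2$. By Proposition~\ref{prop:gauss}, $\mG_Z$ always exists for $a>1/2$. For $a\le1/2$ it exists only if the curve is redundant.

{\it Example 3: No minimal reduction.} Let $\mZ$ equal $X_1$ or an independent standard normal variable according to a fair coin, and let $Y=\one\{\mZ=X_1\}+\epsilon$. A nonatomic summary $T$ is sufficient, because $\one\{\mZ=X_1\}=\one\{T(\mZ)=T(X_1)\}$ almost surely. If a level set $A$ of $T$ has $\nu(A)>0$, then $P(\mZ=X_1\mid\X,T)=1/\{1+\nu(A)\}$ on $\{X_1\in A,\mZ\in A\}$, so $T$ is not sufficient. The sufficient $\sigma$-fields are thus exactly the nonatomic ones, and none is minimal.

{\it Example 4: An arbitrary Euclidean subspace.} Let $\mZ=(\X,\xi)$ with $\xi$ standard normal, and let $Y=\xi+\epsilon$. For any subspace $\mS$, the summary $T=\xi+\|P_\mS\X\|^2$ is lossless, $(\X,T)$ has a positive density, and $Y=T-\|P_\mS\X\|^2+\epsilon$. Applied to the pair $(\X,T)$, formula \eqref{eq:generator} includes a strictly monotone function of $T$, so $\sigma(T)$ is minimal. The partial central subspace given $T$ is $\mS$. Hence every subspace of $\R^p$ arises from some minimal first-stage reduction, and Theorem~\ref{thm:joint}(b) fails without support preservation.

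%==============================================================
\section{Conclusion}\label{sec:conc}
%==============================================================
Whether an object can be reduced canonically given a covariate depends on how their joint law compares with the product of its marginals. Up to the degenerate cases stated above, equivalence corresponds to a central reduction, absolute continuity to minimal reductions, and singularity to infinitely many independent lossless ones.

Theorems~\ref{thm:central} and~\ref{thm:minimal} concern all responses at once. Under a nonsingular law that violates Theorem~\ref{thm:central}(iv), a particular response may still have a nontrivial central $\sigma$-field, and we give no criterion for that. All results are at the population level. Estimating $\mG^\dagger$, which involves the conditional supports, is left open.

\appendix
%==============================================================
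\section{Proofs}
%==============================================================
Throughout, $\ell$ is Lebesgue measure on $[0,1]$ or on the circle $\TT=\R/\mathbb Z$, and $g_*m$ is the image of a measure $m$ under $g$. We use two standard facts.
\begin{itemize}
\item[(F1)] A standard Borel space with a nonatomic probability measure is Borel isomorphic to $([0,1],\ell)$ \citep[Thm.~17.41]{kechris1995}.
\item[(F2)] If a finite measure has a density with respect to some product measure, and its marginals are absolutely continuous with respect to $m_1$ and $m_2$, then it is absolutely continuous with respect to $m_1\otimes m_2$. Indeed, its density vanishes almost everywhere that a marginal density does, so it is absolutely continuous with respect to the product of its own marginals.
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $T$ be a summary and $h$ a bounded Borel function on $\R^p\times\Omega_Z$.

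(a) $T$ is sufficient if and only if $F_y(\X,\mZ)$ is determined by $(\X,T)$ for all $y\in\mathbb Q$. If $Y=h(\X,\mZ)+\epsilon$ with $\epsilon\indep(\X,\mZ)$, this holds if and only if $h(\X,\mZ)$ is determined by $(\X,T)$.

(b) $h(\X,\mZ)$ is determined by $(\X,T)$ if and only if, for $\mu$-a.e.\ $x$, $h(x,\cdot)$ is $\nu_x$-a.e.\ a Borel function of $T$. The same holds with the roles of $\X$ and $\mZ$ exchanged.

(c) $h$ is $(\mu\otimes\nu)$-a.e.\ a Borel function of $(x,T(z))$ if and only if $\int_Lh(x,\mZ)\,\mu(dx)$ is determined by $T$ for every Borel set $L$.
\end{lemma}

\begin{proof}
Part (a) follows from the definition of conditional independence and the fact that distinct translates of a probability law are distinct. For (b), let $\bar h(\X,T)=\E\{h(\X,\mZ)\mid\X,T\}$. Testing against a countable algebra generating $\sigma(T)$ shows that, for a.e.\ $x$, $\bar h(x,T)$ is the conditional expectation of $h(x,\cdot)$ given $T$ under $\nu_x$. Both conditions therefore say that $h(x,z)=\bar h(x,T(z))$ $\pi$-a.e. In (c), necessity is Fubini's theorem. For sufficiency, take an orthonormal basis $(e_j)$ of $L^2(\mu)$ consisting of simple functions, and expand $h(x,z)=\sum_je_j(x)\int e_j(x')h(x',z)\,\mu(dx')$ in $L^2(\mu\otimes\nu)$.
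\end{proof}

\subsection{Proofs for singular dependence}
\begin{lemma}\label{lem:shift}
Let $V\in\TT$ and $R\in\mathbb K$ be defined jointly with $\X$, where $\mathbb K$ is Polish. Let $M\subseteq\R^p\times\TT$ be Borel with $(\mu\otimes\ell)(M)=0$. For a dense set of $\psi$ in the Banach space $C_b(\mathbb K)$, all the variables $\one_M(\X,V)\one_A(R)$, $A$ Borel, are determined by $(\X,V+\psi(R))$.
\end{lemma}

\begin{proof}
For a Borel set $A$ and $\delta>0$, let $O(A,\delta)$ be the set of $\psi$ for which some continuous $G:\R^p\times\TT\to[0,1]$ satisfies
\begin{equation}\label{eq:decode}
\E\big|\one_M(\X,V)\one_A(R)-G(\X,V+\psi(R))\big|<\delta .
\end{equation}
This set is open by dominated convergence. It is unchanged if $G$ is only required to be Borel, because bounded continuous functions are dense in $L^1$ of any Borel probability measure.

To see that it is dense, fix $\psi_0$ and $\eta>0$. Partition $\mathbb K$ into finitely many Borel sets, each inside $A$ or $A^c$, on which $\psi_0$ oscillates by less than $\eta$. Choose compact subsets $K_1,\dots,K_r$ of distinct cells with $P(R\notin\bigcup_kK_k)<\delta$. Write $M+c=\{(x,v+c):(x,v)\in M\}$. By Fubini's theorem,
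\[
\int_0^1P\{(\X,V)\in M+c\}\,dc=(\mu\otimes\ell)(M)=0 .
\]
We can therefore choose constants $c_k$, each within $\eta$ of a value of $\psi_0$ on $K_k$, such that $P\{(\X,V)\in M+c_j-c_k\}=0$ whenever $j\ne k$. Tietze's theorem gives $\psi$ with $\psi=c_k$ on $K_k$ and $\|\psi-\psi_0\|_\infty\le2\eta$.

On $\{R\in K_k\}$, the point $(\X,V+\psi(R))$ almost surely avoids $M+c_j$ for $j\ne k$, and it lies in $M+c_k$ exactly when $(\X,V)\in M$. Hence the indicator of $\bigcup_{k:K_k\subseteq A}(M+c_k)$ satisfies \eqref{eq:decode}.

By Baire's theorem, the intersection of the sets $O(A,1/n)$, over $n\ge1$ and $A$ in a countable generating algebra, is dense. For $\psi$ in this intersection and $A$ in the algebra, $\one_M(\X,V)\one_A(R)$ is an $L^1$ limit of functions of $(\X,V+\psi(R))$. A monotone class argument extends the conclusion to all Borel $A$.
\end{proof}

Apply Lemma~\ref{lem:shift} with $\X$ constant, $V=0$ and $M=\R^p\times\{0\}$. It gives a continuous $\psi$ such that $\psi(R)$ determines $R$. If $R$ is nonatomic, so is $\psi(R)$, and its distribution function is continuous. Composing the two maps shows the following.
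\begin{itemize}
\item[(F3)] If $R$ is nonatomic, there is a continuous $\phi:\mathbb K\to[0,1]$ such that $\phi(R)$ is uniform and generates $\sigma(R)$.
\end{itemize}

\begin{lemma}\label{lem:recode}
Let $\nu$ be nonatomic. There are continuous summaries $U_1,U_2,\dots$, independent and uniform on $[0,1]$ and together generating $\sigma(\mZ)$, such that $\one_\mN\one_A(\mZ)$ is determined by $(\X,U_i)$ for every $i$ and every Borel set $A$.
\end{lemma}

\begin{proof}
{\it Step 1: Blocks that detect singularity.} Let $V=\phi(\mZ)$ be given by (F3), with ternary digits $t=(t_1,t_2,\dots)$. Let $m$ be the law of $(\X,t)$ restricted to the event $\mN$, and let $m_0$ be the product of $\mu$ and the uniform law on digit sequences. Since $V$ generates $\sigma(\mZ)$, the measure $m$ is carried by an $m_0$-null set.

For any $n$, take the union of the images of this set under the finitely many changes of the first $n$ digits. The union is $m_0$-null, carries $m$, and does not depend on those digits. It can be approximated in $m+m_0$ by sets depending on $x$ and finitely many later digits. Inductively, we obtain consecutive finite blocks $I_1,I_2,\dots$ partitioning $\mathbb N$, and Borel sets $E_j$ depending only on $x$ and $(t_n)_{n\in I_j}$, such that
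\begin{equation}\label{eq:blocks}
m(E_j^c)\le2^{-j},\qquad m_0(E_j)\le2^{-j}.
\end{equation}
We may take $E_j$ invariant under the simultaneous reflection $t_n\mapsto2-t_n$, $n\in I_j$, because adding the mirror image at most doubles its $m_0$-measure.

{\it Step 2: Splitting.} Divide the blocks into infinitely many infinite families, and let $J_i$ be the union of the $i$th family. For $n\in J_i$, put
\[
s_n=\sum_{k<n,\ k\notin J_i}t_k,\qquad
t_n'=\begin{cases}t_n,&s_n\text{ even},\\2-t_n,&s_n\text{ odd}.\end{cases}
\]
Let $V_i\in\TT$ have ternary digits $(t'_n)_{n\in J_i}$. The map $t\mapsto t'$ permutes the values of each digit according to the earlier digits, so it is a measure-preserving bijection. Thus the $V_i$ are independent and uniform, and they generate $\sigma(\mZ)$.

Each $V_i$ is continuous in $t$. To show that it is continuous in $V$, it suffices to check that two expansions of the same number give the same $V_i$. Such expansions agree before some position $k$ and then read $a,2,2,\dots$ and $a+1,0,0,\dots$. If $k\notin J_i$, the two values of $s_n$ have opposite parity for every $n>k$ in $J_i$, so the digits $t'_n$, $n\in J_i$, coincide. If $k\in J_i$, then $s_n$ has one common parity for both expansions and all $n\ge k$ in $J_i$. The resulting digit sequences are again two expansions of one number.

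Since $s_n$ is constant on each block, $(x,t)\in E_j$ if and only if $(x,t')\in E_j$. Let $M_i$ be the set of $(x,v)$ for which $x$ and the digits of $v$, placed at the positions $J_i$, satisfy all but finitely many of the $E_j$ with $I_j\subseteq J_i$. By \eqref{eq:blocks} and the Borel--Cantelli lemma, $M_i$ is $(\mu\otimes\ell)$-null and contains $(\X,V_i)$ almost surely on $\mN$. Off $\mN$, the law of $(\X,V_i)$ is absolutely continuous with respect to $\mu\otimes\ell$, by \eqref{eq:leb}. Hence
\begin{equation}\label{eq:Mi}
\mN=\{(\X,V_i)\in M_i\}\quad\text{almost surely}.
\end{equation}

{\it Step 3: Shifting.} Start from $W^0=(V_1,V_2,\dots)\in\TT^{\mathbb N}$. At stage $i$, let $R_i$ consist of all coordinates of $W^{i-1}$ except the $i$th, which is still $V_i$. Take $\psi_i$ from Lemma~\ref{lem:shift} for $(V_i,R_i,M_i)$, and form $W^i$ by replacing $V_i$ with $\widetilde U_i=V_i+\psi_i(R_i)$.

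This operation is a homeomorphism of $\TT^{\mathbb N}$ preserving product Lebesgue measure. So every $W^i$ is continuous in $\mZ$, has independent uniform coordinates, and generates $\sigma(\mZ)$. In particular, the $\widetilde U_i$ are continuous, independent and uniform. By \eqref{eq:Mi} and Lemma~\ref{lem:shift}, $(\X,\widetilde U_i)$ determines the event $\mN$. On that event it determines $R_i$, hence $W^i$, hence $\mZ$.

It remains to make $\widetilde U=(\widetilde U_1,\widetilde U_2,\dots)$ generate $\sigma(\mZ)$. After stage $i$, choose a continuous $G_i$ on $\TT^{\mathbb N}$ with $\E|V-G_i(W^i)|\le2^{-i}$. By uniform continuity, there is $\delta_i>0$ such that moving every coordinate by at most $\delta_i$ changes $G_i$ by at most $2^{-i}$. The density in Lemma~\ref{lem:shift} lets us require $\|\psi_j\|_\infty\le\min_{i<j}\delta_i$. Then $\E|V-G_i(\widetilde U)|\le2^{1-i}$ for all $i$, so $\widetilde U$ determines $V$. Finally, put $U_i=\phi(\widetilde U_i)$, with $\phi$ now given by (F3) for the uniform law on $\TT$.
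\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
Under (i), $P(\mN)=1$. Since $N\subseteq\R^p\times C$, the law $\nu$ is nonatomic, and Lemma~\ref{lem:recode} gives (ii). Clearly (ii) implies (iii).

Let $(U_i)$ be as in (iii). Its joint law is nonatomic, so $\nu$ is nonatomic. Fix a Borel set $A$ and write $\one_A(\mZ)=h_i(\X,U_i)$ with $h_i\in\{0,1\}$. Put $S_x=\{z:f(x,z)>0\}$ and $H_{i,x}=\{z:h_i(x,U_i(z))=1\}$. For a.e.\ $x$, up to $\nu$-null sets,
\[
S_x\cap A\subseteq\bigcap_iH_{i,x},\qquad S_x\setminus A\subseteq\bigcap_iH_{i,x}^c .
\]
The sets $H_{i,x}$, $i\ge1$, are independent under $\nu$. If both left-hand sides had positive measure, $\nu(H_{i,x})$ would tend to both $1$ and $0$. Letting $A$ run through a countable generating algebra, we find that $\nu|_{S_x}$ is zero or carried by one point for a.e.\ $x$. As $\nu$ is nonatomic, $f=0$ a.e., which is (i).

Under (ii), a central $\sigma$-field lies in $\sigma(U_1)\cap\sigma(U_2)$, which is trivial. So it exists exactly when the trivial $\sigma$-field is sufficient.
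\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
By the Cameron--Martin theorem \citep[Thm.~2.4.5]{bogachev1998}, $\nu_x\sim\nu_{x'}$ if $\bbeta(x-x')\in\ran\Sigma_\varepsilon^{1/2}$, and $\nu_x\perp\nu_{x'}$ otherwise. Under the range inclusion, all $\nu_x$ are equivalent to $\nu$, and Theorem~\ref{thm:central} applies. Otherwise $\{x:\bbeta x\in\ran\Sigma_\varepsilon^{1/2}\}$ is a proper subspace, so $\nu_x\perp\nu_{x'}$ for $(\mu\otimes\mu)$-a.e.\ pair. For a.e.\ pair, therefore, $\int f(x,z)f(x',z)\,\nu(dz)=0$. Integrating gives $\int\{\int f\,d\mu\}^2d\nu=0$. Thus $f=0$ a.e., and Theorem~\ref{thm:singular} applies.
\end{proof}

The remaining converses use Lemma~\ref{lem:recode} in the following form.

\begin{lemma}\label{lem:reduce}
Suppose $\nu(C)>0$.

(a) There are summaries $U_1,U_2$ with $\sigma(U_1)\cap\sigma(U_2)=\sigma\{\one_C(\mZ)\}$ such that each $(\X,U_i)$ determines $\one_\mN\one_A(\mZ)$ for all Borel $A$.

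(b) If $h(\X,\mZ)$ vanishes almost surely on $\{\mZ\in C\}\setminus\mN$, then it is determined by $(\X,T)$ for some summary $T$ with $\sigma(T)\subsetneq\sigma(\mZ)$.
\end{lemma}

\begin{proof}
Condition on $\mZ\in C$. By (F2), $\mN$ is still the singular event. Take $U_1,U_2$ from Lemma~\ref{lem:recode} for the conditioned law, and redefine both to equal $2$ off $C$. They are independent given $\mZ\in C$, which proves (a). For (b), let $T=U_1$ on $C$, and give the atoms of $\nu$ distinct labels outside $[0,1]$. Then $(\X,T)$ determines the event $\mN\cup\{\mZ\notin C\}$ and determines $\mZ$ on it, so it determines $h(\X,\mZ)$. But $T$ does not determine $U_2$.
\end{proof}

\subsection{Proofs for central $\sigma$-fields}
\begin{proof}[Proof of Theorem~\ref{thm:central}]
{\it (iv)$\Rightarrow$(i).} On $\{\X\notin D\}$, $\mZ$ is determined by $\X$. So $T$ is sufficient if and only if each $\one_D(\X)F_y(\X,\mZ)$ is determined by $(\X,T)$. On $D\times\Omega_Z$ we have $\pi\sim\mu\otimes\nu$. By Lemma~\ref{lem:basic}(c), $T$ is therefore sufficient exactly when it determines the variables \eqref{eq:generator}.

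{\it (i)$\Rightarrow$(ii)$\Rightarrow$(iii).} The first implication is immediate. An event in both $\sigma(\X)\vee\mG_1$ and $\sigma(\X)\vee\mG_2$ has the form $\{(\X,\mZ)\in E\}$. For the corresponding response, $\mG_1$ and $\mG_2$ are sufficient by Lemma~\ref{lem:basic}(a), so $\mG_Z\subseteq\mG_1\cap\mG_2$. By the same lemma, the event lies in $\sigma(\X)\vee\mG_Z$. This gives one inclusion in (iii), and the other is trivial.

{\it (iii)$\Rightarrow$(iv). Step 1: No fixed set is excluded.} We claim that, for every Borel set $E\subseteq\Omega_Z$,
\begin{equation}\label{eq:charge}
\nu(E)>0\quad\Longrightarrow\quad\nu_x(E)>0\ \text{ for a.e.\ }x\in D .
\end{equation}
Let $L=\{x:\nu_x(E)=0\}$ and let $A\subseteq E^c$ be Borel. Almost surely,
\[
\one_L(\X)\one_A(\mZ)=\one_L(\X)\one_{A\cup E}(\mZ).
\]
If $A$ and $E^c\setminus A$ both have positive measure, the $\sigma$-fields generated by $A$ and by $A\cup E$ intersect trivially. By (iii), the displayed variable is then determined by $\X$, so $\nu_x(A)\in\{0,1\}$ for a.e.\ $x\in L$. The same conclusion is immediate if $A$ or $E^c\setminus A$ is null. Using a countable generating algebra on $E^c$, we see that $\nu_x$ is a point mass for a.e.\ $x\in L$. This proves \eqref{eq:charge}.

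In particular, $\nu_x$ charges every atom of $\nu$ for a.e.\ $x\in D$, and we are done if $\nu(C)=0$. Otherwise use (F1) to identify $C$, under $\nu(\cdot\mid C)$, with $\TT\times\{0,1\}$ under the uniform law. Put $C_j=\TT\times\{j\}$. By \eqref{eq:charge}, $\nu_x$ charges both $C_0$ and $C_1$ for a.e.\ $x\in D$. Consequently:
\begin{itemize}
\item[($*$)] An event that is determined by $(\X,\one_C(\mZ))$ and contained in $\{\X\in D,\mZ\in C_j\}$ is null.
\end{itemize}
Indeed, for a.e.\ $x\in D$ its indicator is $\nu_x$-a.e.\ constant on $C$ and vanishes on $C_{1-j}$.

{\it Step 2: There is no singular part.} By Lemma~\ref{lem:reduce}(a) and (iii), the event $\mN\cap\{\X\in D,\mZ\in C_j\}$ is determined by $(\X,\one_C(\mZ))$. It is null by ($*$), for $j=0,1$. Hence $\nu_x=f(x,\cdot)\nu$ for a.e.\ $x\in D$.

{\it Step 3: The density is positive.} Suppose that $f$ vanishes on a subset of $D\times C$ of positive product measure. By symmetry, we may assume this happens within $D\times C_0$. Such a set need not contain a rectangle, so Step~1 does not suffice. Write $f_j(x,t)=f(x,(t,j))$, and for $c\in\TT$ put
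\[
E_c=\{(x,t)\in D\times\TT:\ f_1(x,t)>0,\ f_0(x,t+c)=0\}.
\]
Since $\nu_x$ charges $C_1$,
\[
\int_\TT(\mu\otimes\ell)(E_c)\,dc=\int_D\ell\{f_1(x,\cdot)>0\}\ \ell\{f_0(x,\cdot)=0\}\,\mu(dx)>0 .
\]
Fix $c$ with $(\mu\otimes\ell)(E_c)>0$. Define $T_1(t,1)=T_1(t+c,0)=t$ and $T_2(t,1)=t$. Let $T_2$ equal a new label on $C_0$, and let both summaries equal another new label off $C$.

A function of $T_2$ is constant on $C_0$. If it is also a function of $T_1$, it is a.e.\ constant on $C$. Thus $\sigma(T_1)\cap\sigma(T_2)=\sigma\{\one_C(\mZ)\}$. The event $\{(\X,T_2)\in E_c\}$ has positive probability and lies in $\{\X\in D,\mZ\in C_1\}$. It differs from $\{(\X,T_1)\in E_c\}$ only within $\{\X\in D,f(\X,\mZ)=0\}$, which is null by Step~2. By (iii), it is determined by $(\X,\one_C(\mZ))$, contradicting ($*$). Hence $\nu_x\sim\nu$ for a.e.\ $x\in D$.
\end{proof}

\subsection{Proofs for minimal $\sigma$-fields}
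\begin{lemma}\label{lem:spread}
Let $(m_x)$ be a measurable family of nonatomic probability measures on $\Omega_Z$, indexed by a probability space. There is a Borel map $V:\Omega_Z\to[0,1]$ such that $\ell/2\le V_*m_x\le2\ell$ for all $x$ in a set of probability at least $3/4$.
\end{lemma}

\begin{proof}
Identify $\Omega_Z$ with a Borel subset of $[0,1)$. We construct Borel maps $b_1,b_2,\dots$ into $\{0,1\}$. Call $x$ good at stage $n$ if, for every $k\le n$, all conditional probabilities of $b_k$ given $b_1,\dots,b_{k-1}$ under $m_x$ lie between $2^{-1-2^{-k}}$ and $2^{-1+2^{-k}}$.

Given $b_1,\dots,b_{n-1}$, assign the values of $b_n$ on the dyadic intervals of length $2^{-r}$ by independent fair coins. If $x$ is good at stage $n-1$, each of the finitely many new conditional probabilities has mean $1/2$. Its variance is at most the largest conditional mass of an interval, which tends to zero as $r\to\infty$ because $m_x$ is nonatomic. By Chebyshev's inequality, dominated convergence and Fubini's theorem, there are an $r$ and an outcome of the coins for which the indices that cease to be good have probability at most $2^{-n-2}$. Fix these.

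The indices that are good at every stage have probability at least $3/4$. For them, every value of $(b_1,\dots,b_n)$ has $m_x$-probability between $2^{-n-1}$ and $2^{-n+1}$. Take $V=\sum_n2^{-n}b_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
{\it (iii)$\Rightarrow$(ii).} Write $\mG_n=\sigma(T_n)$ and $\bigcap_n\mG_n=\sigma(T)$. Suppose an indicator $h$ satisfies $h(x,z)=h_n(x,T_n(z))$ $\pi$-a.e.\ for every $n$, with $h_n\in\{0,1\}$. The function $\limsup_nh_n(x,T_n(z))$ is $(\mu\otimes\nu)$-a.e.\ a function of $(x,T_k(z))$ for every $k$. By Lemma~\ref{lem:basic}(c), it is $(\mu\otimes\nu)$-a.e.\ a function of $(x,T(z))$. So $h(x,\cdot)$ is $\nu_x$-a.e.\ a function of $T$ for a.e.\ $x$ with $\nu_x\ll\nu$.

For a.e.\ remaining $x$, $\nu_x$ is carried by the atoms of $\nu$ and one further point. If $a$ is an atom of $\nu$, the sets $\{T_n=T_n(a)\}$ increase modulo $\nu$. Their union belongs to $\sigma(T)$ and contains $a$, so it contains $\{T=T(a)\}$ up to a $\nu$-null set. These countably many null sets are $\nu_x$-null for a.e.\ $x$. Of any two distinct atoms of $\nu_x$, at least one is an atom of $\nu$. If they share a value of $T$, they therefore share a value of some $T_n$, and hence of $h(x,\cdot)$. Lemma~\ref{lem:basic}(b) now shows that $(\X,T)$ determines $h(\X,\mZ)$.

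{\it (ii)$\Rightarrow$(i).} For a countable generating algebra $(A_j)$, the bounded functional $\theta(\mG)=\sum_j2^{-j}\E\{P(\mZ\in A_j\mid\mG)^2\}$ is strictly increasing in $\mG\subseteq\sigma(\mZ)$. Start from a sufficient $\mG_1$. Choose a sufficient $\mG_{n+1}\subseteq\mG_n$ whose value is within $1/n$ of the infimum over sufficient sub $\sigma$-fields of $\mG_n$. By (ii) and Lemma~\ref{lem:basic}(a), $\mG_\infty=\bigcap_n\mG_n$ is sufficient. Any sufficient $\mG\subseteq\mG_\infty$ has $\theta(\mG)\ge\theta(\mG_\infty)-1/n$ for all $n$, so $\mG=\mG_\infty$.

{\it (i)$\Rightarrow$(iii).} Suppose (iii) fails. Then, for a set of $x$ of positive measure, $\nu_x(N_x)>0$ and $\nu_x|_C$ is not carried by one point. Let $\nu_x^{\rm d}$ be the nonatomic part of $\nu_x$. It is measurable in $x$ because $(x,z)\mapsto\nu_x(\{z\})$ is Borel. At least one of the two cases below occurs. In each we construct a real summary $T$ and a bounded variable $H$ determined by $(\X,T)$. We then show that, for $Y=H+\epsilon$ with independent normal $\epsilon$, no sufficient summary $T'=g(T)$ is minimal.

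{\it Case 1: $\nu_x(N_x)>0$ and $\nu_x^{\rm d}\ne0$ on a set of positive measure.} For each such $x$, a small basic neighborhood of a support point of $\nu_x|_{N_x}$ misses part of the mass of $\nu_x^{\rm d}$. Since there is a countable base, we find Borel sets $A\subseteq C$ and $L\subseteq\R^p$ with $\mu(L)>0$ and
\[
\nu_x(N_x\cap A)>0,\qquad\nu_x^{\rm d}(C\setminus A)>0\qquad(x\in L).
\]
In particular, $A$ and $C\setminus A$ have positive $\nu$-measure. Apply Lemma~\ref{lem:spread} to the normalized restrictions of $\nu_x^{\rm d}$ to $C\setminus A$, indexed by $\mu(\cdot\mid L)/2$, together with $\nu(\cdot\mid C\setminus A)$ as one extra index of mass $1/2$. After shrinking $L$ to a subset of positive measure, $V$ maps all these measures to measures equivalent to $\ell$.

Let $T=V$ on $C\setminus A$ and $T=2$ off $C$. On $A$, let $T$ be a Borel isomorphism carrying $\nu(\cdot\mid A)$ to $\ell$. The law of $T$ on $[0,1]$ is then equivalent to $\ell$, and
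\begin{equation}\label{eq:dominates}
\mu|_L\otimes\ell\ll P_{(\X,T)} .
\end{equation}
The set $M=\{(x,T(z)):x\in L,\ z\in A\cap N_x\}$ is Borel and $(\mu\otimes\ell)$-null. Put $H=\one_M(\X,T)$, so that $P(H=1)>0$.

If $T'=g(T)$ is sufficient, then $H=\one_{M'}(\X,T')$ for a Borel set $M'\subseteq L\times\R$. By \eqref{eq:dominates}, $\one_{M'}(x,g(t))=\one_M(x,t)=0$ for $(\mu|_L\otimes\ell)$-a.e.\ $(x,t)$. So $M'$ is $(\mu\otimes g_*\ell)$-null. The law of $(\X,T')$ restricted to $\{H=1\}$ is carried by $M'$, and its second marginal is absolutely continuous with respect to $g_*\ell$. By (F2), it has no nonzero part that is absolutely continuous with respect to $\mu\otimes P_{T'}$. Thus $\{H=1\}$ lies in the singular event of the pair $(\X,T')$. In particular, $T'$ has a nonatomic part. Lemma~\ref{lem:reduce}(b), applied to $(\X,T')$, gives a strictly smaller sufficient $\sigma$-field.

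{\it Case 2: $\nu_x$ is purely atomic, with at least two atoms in $C$, for all $x$ in a set $L$ of positive measure.} Let $\mZ'$ be a conditionally independent copy of $\mZ$ given $\X$. Let $\omega$ be the law of $(\mZ,\mZ')$ restricted to $\{\X\in L,\ \mZ\ne\mZ',\ \mZ,\mZ'\in C\}$. This measure is nonzero, vanishes on the diagonal, and has marginals at most $\nu|_C$.

There are pairwise disjoint Borel sets $A_1,A_1',A_2,A_2',\dots\subseteq C$ with $\omega(A_j\times A_j')>0$. To see this, suppose $E\subseteq C$ and $\omega(E\times E)=\delta>0$. Partition $E$ into finitely many cells of $\nu$-measure less than $\delta/5$, finely enough that the product of two distinct cells has positive $\omega$-measure. Removing these two cells leaves a set $E'$ with $\omega(E'\times E')\ge\delta/5$, and we can repeat.

Let $\omega_j$ be the normalized restriction of $\omega$ to $A_j\times A_j'$, and enumerate the closed dyadic subintervals of $[0,1]$ as $Q_1,Q_2,\dots$. By (F1), map each of $A_j$ and $A_j'$ injectively to $Q_j$ so that the corresponding marginal of $\omega_j$ becomes uniform. Map the rest of $\Omega_Z$ injectively into $[0,1]$. Now add independent random constants on the pieces $A_j$ and $A'_j$, uniform on $[0,\ell(Q_j)/10]$, and call the resulting map $T$. Any two distinct points receive the same value with probability zero. By Fubini's theorem, we can fix the constants so that $P\{\mZ\ne\mZ',\,T(\mZ)=T(\mZ')\}=0$. Then $T$ separates the atoms of $\nu_x$ for a.e.\ $x$. By Lemma~\ref{lem:basic}(b), $(\X,T)$ determines $H=\one_L(\X)\iota(\mZ)$, where $\iota:\Omega_Z\to[0,1]$ is a Borel injection.

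Let $T'=g(T)$ be sufficient. Then $(\X,T')$ determines $\mZ$ on $\{\X\in L\}$, so
\begin{equation}\label{eq:separate}
T'(z)\ne T'(z')\qquad\text{for $\omega$-a.e.\ }(z,z').
\end{equation}
Suppose $T'$ were discrete. Lebesgue measure on a shifted copy of $Q_1$ is absolutely continuous with respect to $P_T$, so some level set of $g$ has positive Lebesgue measure in $[0,1]$. By the density theorem, it fills more than $9/10$ of some $Q_j$, and hence more than $8/10$ of each of the two shifted copies of $Q_j$. Then $\omega_j\{T'(z)=T'(z')\}>6/10$, contradicting \eqref{eq:separate}.

So $T'$ has a nonatomic part $C'$ of positive probability. Its conditional laws are purely atomic for $x\in L$, so $\{\X\in L,T'\in C'\}$ lies in the singular event of $(\X,T')$. Since $H$ vanishes when $\X\notin L$, Lemma~\ref{lem:reduce}(b) again gives a strictly smaller sufficient $\sigma$-field.
\end{proof}

\subsection{Proofs for the joint reduction}
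\begin{proof}[Proof of Theorem~\ref{thm:joint}]
(a) Let $\bar f$ be the conditional expectation of $f$ given $(x,T(z))$ under $\mu\otimes\nu$. The laws of $\X$ given $\mZ$ and given $T$ have $\mu$-densities $f$ and $\bar f$. So $T$ preserves support if and only if $\{f>0\}=\{\bar f>0\}$ a.e., which holds if and only if $\one\{f>0\}$ is $(\mu\otimes\nu)$-a.e.\ a function of $(x,T(z))$.

The law $\pi$ is equivalent to the restriction of $\mu\otimes\nu$ to $\{f>0\}$. A support-preserving $T$ is therefore sufficient exactly when every $\one\{f>0\}F_y$ is $(\mu\otimes\nu)$-a.e.\ a function of $(x,T(z))$. Letting $y\to\infty$ shows that this last condition itself implies support preservation. Lemma~\ref{lem:basic}(c) completes the proof.

(b) Let $\mG=\sigma(T)$. By sufficiency, $F_y(\X,\mZ)=G_y(\X,T)$, where $G_y$ is the conditional distribution function of $Y$ given $(\X,T)$. Apply Lemma~\ref{lem:basic}(b) with the roles exchanged. It shows that $\mS$ is a dimension reduction subspace given $\sigma(\mZ)$ exactly when, for all rational $y$ and a.e.\ $z$, $G_y(\cdot,T(z))$ is $P_{\X|\mZ=z}$-a.e.\ a function of $P_\mS x$. The condition given $\mG$ is the same, with $P_{\X|T=T(z)}$ in place of $P_{\X|\mZ=z}$. These measures have the same null sets.

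(c) Since $f>0$ a.e., every summary preserves support, so $\mG_Z=\mG^\dagger$. The subspace argument is the usual one for convex supports \citep[Ch.~6]{cook1998}. A bounded function on an open convex set is a.e.\ a function of $P_\mS x$ exactly when its distributional derivatives along $\mS^\perp$ vanish. Since $(\mS_1\cap\mS_2)^\perp=\mS_1^\perp+\mS_2^\perp$, the dimension reduction subspaces given $\sigma(\mZ)$ are closed under intersection. A smallest one therefore exists, and by (b) it equals $\mS^{(\mG_Z)}_{Y|\X}$.

Joint sufficiency of $(\mS,\mG)$ means that every $F_y(\X,\mZ)$ is measurable with respect to $\sigma(P_\mS\X)\vee\mG$. This makes $\mG$ sufficient and $\mS$ a dimension reduction subspace given $\sigma(\mZ)$, which gives both inclusions. Conversely, by Definitions~\ref{def:G} and~\ref{def:S}, this measurability holds for the pair $(\mS^{(\mG_Z)}_{Y|\X},\mG_Z)$, and hence for every larger pair.
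\end{proof}

\end{document}
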